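\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iter}[1]{\langle #1\rangle}
\newcommand{\lz}{\underline{z}}
\newcommand{\lu}{\underline{u}}
\newcommand{\zb}{z^{*\iter{n}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{frontmatter}
\title{Midpoints Suffice: A Sharp Dimension-Free Certificate\\ for Set Membership Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
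When a cost function is accessible only through experiments or simulations, a Lipschitz bound is the usual means of certifying that the best sample is nearly optimal. The certificate is the minimum of an envelope of $n$ cones in $D$ variables, and the known ways to compute it take time exponential in $D$. The Set Membership Global Optimization (SMGO) algorithm avoids this computation by looking only at segments between samples, but it gives up the certificate. We prove that the certificate can be kept. On any polytope with sampled vertices, it suffices to evaluate the envelope at the midpoints of pairs of samples, using at each midpoint only the samples in its face and multiplying the Lipschitz constant by $3+2\sqrt2$. This factor is the best possible one that works in all dimensions, even if whole segments are searched. For averages of $k$ samples the sharp factor is $(\sqrt k+1)/(\sqrt k-1)$. The result gives a certified optimization algorithm with $\mathcal O(n^2)$ cone evaluations per iteration. With linear programming, any factor $\mu>1$ is reached in polynomial time of degree $\mathcal O(1/(\mu-1))$. Under standard complexity hypotheses this degree has the optimal order, and no constant factor is achievable in polynomial time if the restriction to faces is dropped.
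\end{abstract}
\end{frontmatter}

\section{Introduction}

In controller tuning, mechanical design and laboratory work, each value of a cost function may require a test or a long simulation. The user then has two questions: where to run the next test, and how far the best result so far can be from the global minimum. If the cost is Lipschitz continuous, one object answers both. Every sample defines a cone lying below the cost, and the maximum of these cones is the tightest lower bound allowed by the data. Its minimizer is a natural test point, and its minimum value is a certificate.

This is the method of Piyavskii~\cite{Piy} and Shubert~\cite{Shu}, extended to several variables by Mladineo~\cite{Mla}. Its use of function evaluations is now well understood. It is optimal on each instance up to a constant factor in one variable~\cite{HJL}, and up to a dimension-dependent factor in general, provided that the Lipschitz bound has some slack~\cite{Bou,BCG,Zhao}. The obstacle is the minimization of the envelope. In Set Membership (SM) identification~\cite{MN04}, such problems are treated with hyperbolic Voronoi diagrams~\cite{MN07}, which can have $n^{\Omega(D)}$ vertices for $n$ samples in dimension $D$. For constant data the task is the largest empty ball problem, for which an $n^{\mathcal O(D)}$ algorithm is known~\cite{LN}.

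Partition methods avoid the envelope by bounding the cost on cells with a prescribed shape. Examples are DIRECT~\cite{JPS}, simplicial methods~\cite{PZ} and DOO~\cite{Mun}, whose certified version is nearly instance-optimal and has cheap iterations~\cite{BCG}. Closest to our subject are the diagonal methods. There, a one-dimensional bound along the diagonal of a box is valid on the whole box once the Lipschitz constant is multiplied by $\sqrt2$~\cite{MPS,SK}. All these bounds are tied to a partition that dictates the sample locations.

SMGO, proposed by Sabug, Ruiz and Fagiano~\cite{SMGO}, takes a different route. It accepts scattered data, multiplies the Lipschitz estimate by a factor $\mu>1$, and restricts its search to segments joining two samples. In particular, it explores only their midpoints. An iteration costs $\mathcal O(n^2)$, but for the optimality gap the authors return to the Voronoi diagram. This leaves open whether the segments, which form a one-dimensional set, can certify anything about the $D$-dimensional search set.

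The theory of approximately convex sets suggests that they cannot, at least not uniformly in $D$. If all segments between points of a set stay within distance one of the set, then its convex hull stays within distance $\mathcal O(\log D)$. Dilworth, Howard and Roberts showed that this order is attained in Euclidean space~\cite{DHR1,DHR2}. When the radii vary, as they do in optimization, we show that midpoints fail for every $\mu$ already in the plane.

Both obstructions disappear under one rule: \emph{a point may use only the samples that lie in the smallest face containing it}. Our contributions are the following.
\begin{itemize}
\item With this rule and $\mu=3+2\sqrt2$, the SM interval at any point of the search set is contained in the interval at some midpoint (Theorem~\ref{th:main} and Corollary~\ref{co:gap}). Midpoints thus certify the optimality gap and the worst-case uncertainty, in every dimension. For averages of $k$ samples the factor is $(\sqrt k+1)/(\sqrt k-1)$.
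\item These factors are sharp for every $k$, even if all convex combinations of $k$ samples are examined (Theorem~\ref{th:sharp}).
\item Sampling the lowest midpoint gives a certified algorithm that retains the instance-optimality of the Piyavskii--Shubert method, at the iteration cost of SMGO (Theorem~\ref{th:count}). A variant handles an unknown Lipschitz constant (Theorem~\ref{th:unknown}).
\item Linear programming lowers the factor to $\sqrt{k/(k-1)}$ (Theorem~\ref{th:lp}). The resulting trade-off between factor and running time is optimal up to a constant in the exponent under Gap-ETH (Theorem~\ref{th:hard1}). Under ETH, no polynomial-time method can dispense with faces (Theorem~\ref{th:hard2}).
\end{itemize}
To our knowledge, these are the first polynomial-time certificates for scattered Lipschitz data whose loss does not depend on the dimension. The proofs use two classical ideas: the averaging of independent samples, as in Maurey's method~\cite{Pis}, and the Knaster--Kuratowski--Mazurkiewicz principle~\cite{KKM}, which Ivanov applied to deviations of convex hulls~\cite{Iva}. We combine them through an indefinite Lyapunov function, in the manner of the cone conditions of invariant manifold theory.

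Section~\ref{s:prob} states the problem and Section~\ref{s:alg} describes the algorithm. Section~\ref{s:theory} proves the main theorem and its consequences, and Section~\ref{s:comp} treats complexity. Section~\ref{s:worst} constructs the worst-case instances, and Section~\ref{s:end} concludes.

\section{Problem Statement}\label{s:prob}

Let $\X\subset\R^D$ be a compact convex polytope with more than one point, let $\|\cdot\|$ be the Euclidean norm, and let $f_o:\X\to\R$ be the cost. We work under the assumptions of~\cite{SMGO}.

\begin{assumption}
The function $f_o$ is Lipschitz continuous. Its least Lipschitz constant is denoted by $\gamma_o$, and its minimum by $z^*$.
\end{assumption}

\begin{assumption}
The values $z_c=f_o(c)$ are known exactly on a set $S\subset\X$ of $n$ samples, and $f_o$ can be evaluated exactly at further points.
\end{assumption}

\begin{assumption}\label{as:vert}
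The set $S$ contains the vertices of $\X$.
\end{assumption}

Nothing else is assumed about the position of the samples. Write $\zb=\min_{c\in S}z_c$ for the best value and $\delta^{\iter n}=\zb-z^*$ for the optimality gap. The SM bounds with constant $\gamma$ are
\[
\lz_\gamma(x)=\max_{c\in S}\big(z_c-\gamma\|x-c\|\big),\qquad
\overline z_\gamma(x)=\min_{c\in S}\big(z_c+\gamma\|x-c\|\big).
\]
If $\gamma\ge\gamma_o$, then $\lz_\gamma\le f_o\le\overline z_\gamma$. Since $\lz_\gamma$ is itself $\gamma$-Lipschitz and interpolates the data, $\lz^*(\gamma)=\min_\X\lz_\gamma$ is the best lower bound on $z^*$ that follows from the data and from $\gamma$.

\begin{problem}
Given $\gamma\ge\gamma_o$, compute a valid lower bound on $z^*$ in time polynomial in $n$ and $D$, and quantify its loss by a factor on $\gamma$ that does not depend on $D$. In particular, decide whether midpoints of samples are enough, and find the least factor for which they are.
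\end{problem}

\section{Facial Mesh Global Optimization (FMGO): Algorithm}\label{s:alg}

\subsection{Preliminaries: faces, cost function bounds, and search mesh}

Let $F(x)$ be the smallest face of $\X$ containing $x$, where $\X$ counts as a face, and put $S(x)=S\cap F(x)$. By Assumption~\ref{as:vert}, $F(x)=\conv S(x)$. We use two elementary facts. If $y\in F(x)$, then $F(y)\subseteq F(x)$. A probability distribution on $S$ with mean $x$ is supported in $S(x)$.

The \emph{facial bounds} are
\begin{equation}\label{eq:facial}
\lu_\gamma(x)=\max_{c\in S(x)}\big(z_c-\gamma\|x-c\|\big),\qquad
\overline u_\gamma(x)=\min_{c\in S(x)}\big(z_c+\gamma\|x-c\|\big).
\end{equation}
They equal the SM bounds in the relative interior of $\X$, and they are more conservative on its boundary. Put $\lu^*(\gamma)=\inf_\X\lu_\gamma$, so that $\lu^*(\gamma)\le\lz^*(\gamma)$.

For an integer $k\ge2$, the \emph{mesh of order $k$} and its \emph{critical factor} are
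\[
\M_k=\Big\{\frac{c_1+\dots+c_k}{k}:\ c_1,\dots,c_k\in S\Big\},\qquad
\mu_k=\frac{\sqrt k+1}{\sqrt k-1}.
\]
Repetitions are allowed. Thus $\M_2$ consists of the samples and the exploration candidates of SMGO, and $\mu_2=3+2\sqrt2\approx5.83$.

\subsection{Exploitation (Mode $\theta$)}

Fix $\mu\ge\mu_k$. Mode~$\theta$ selects a mesh point $y_\theta$ with the lowest facial bound, and reports a bound on the gap:
\begin{equation}\label{eq:theta}
y_\theta\in\operatorname*{arg\,min}_{y\in\M_k}\lu_{\mu\gamma}(y),\qquad
\overline\delta^{\iter n}=\zb-\lu_{\mu\gamma}(y_\theta).
\end{equation}

\subsection{Exploration (Mode $\psi$)}

This mode is needed only when no bound on $\gamma_o$ is available. In that case, as in~\cite{SMGO}, $\gamma$ is replaced by the largest observed slope $\gamma^{\iter n}=\max_{c\ne c'}|z_c-z_{c'}|/\|c-c'\|$. Mode~$\psi$ selects
\begin{equation}\label{eq:psi}
y_\psi\in\operatorname*{arg\,max}_{y\in\M_k}h(y),\qquad h(x)=\min_{c\in S(x)}\|x-c\|.
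\end{equation}

\subsection{Algorithm summary}

Algorithm~\ref{alg} is the version for a known bound $\gamma$. When $\gamma_o$ is unknown, we use $\gamma^{\iter n}$, omit the stopping test, and alternate between the two modes. Ties are broken arbitrarily.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{$n_0$ initial samples, $\gamma\ge\gamma_o$, order $k$, factor $\mu\ge\mu_k$, tolerance $\epsilon>0$}
Compute $y_\theta$ and $\overline\delta^{\iter n}$ from \eqref{eq:theta}\;
\While{$\overline\delta^{\iter n}>\epsilon$}{
Evaluate $f_o(y_\theta)$ and add $y_\theta$ to $S$\;
Update the mesh, the facial bounds, $y_\theta$ and $\overline\delta^{\iter n}$\;
}
Return the best sample and $\overline\delta^{\iter n}$\;
\caption{FMGO}\label{alg}
\end{algorithm}

\section{Theoretical Properties}\label{s:theory}

\subsection{The mesh represents the whole search set}

Two lemmas prepare the main result. The first is a standard form of the principle of~\cite{KKM}.

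\begin{lemma}\label{le:onto}
If $g:\X\to\X$ is continuous and $g(p)\in F(p)$ for all $p$, then $g$ is onto.
\end{lemma}

\begin{proof}
Fix $x\in\X$ and let $\Pi$ be the Euclidean projection on $\X$. By Brouwer's theorem, some $p$ satisfies $p=\Pi(p+x-g(p))$. With $v=x-g(p)$, this says that $p$ maximizes $\langle v,\cdot\rangle$ on $\X$. The maximizers form a face, which contains $F(p)$ and hence $g(p)$. Therefore $\|v\|^2=\langle v,x-g(p)\rangle\le0$.
\end{proof}

For a random vector $a$ with finitely many values, let $\Var a=\E\|a-\E a\|^2$. Set
\[
t=\sqrt k,\qquad \tau=\frac{t-1}2,\qquad q=\Big(\frac{t+1}{2t}\Big)^2<1,\qquad
Q(a)=\Var a-t\,\|\E a\|^2 .
\]
The form $Q$ depends only on the distribution of $a$. It is negative when the mean dominates the spread.

\begin{lemma}\label{le:lyap}
Let $y$ be the average of $k$ independent copies of $a$, and let $c$ be any random vector with finitely many values on the same probability space. Then
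\[
Q(c)\le q\,Q(a)+\tau\,\E\big(\mu_k^2\|c-y\|^2-\|c\|^2\big).
\]
\end{lemma}

\begin{proof}
Put $\kappa=(1+\tau)^2$. Then $\kappa=qt^2$, $\kappa/\tau=\tau\mu_k^2$ and $t=1+2\tau$. For $\alpha,\beta>0$, the Cauchy--Schwarz inequality gives
\[
\|v+w\|^2\le(\alpha+\beta)\big(\|v\|^2/\alpha+\|w\|^2/\beta\big).
\]
Apply this with $(\alpha,\beta)=(1,\tau)$ to the centered version of $c=y+(c-y)$, and take expectations. Apply it also with $(\alpha,\beta)=(1+\tau,\tau)$ to $\E y=\E c+\E(y-c)$. We obtain
\begin{align*}
(1+\tau)\Var c&\le\kappa\Var y+\frac\kappa\tau\Var(c-y),\\
\frac\kappa t\|\E y\|^2&\le(1+\tau)\|\E c\|^2+\frac\kappa\tau\|\E(c-y)\|^2 .
\end{align*}
Add these inequalities and use $\Var y=(\Var a)/t^2$ and $\E y=\E a$:
\[
(1+\tau)\big(\Var c-\|\E c\|^2\big)\le q\,Q(a)+\tau\mu_k^2\,\E\|c-y\|^2 .
\]
Subtracting $\tau\E\|c\|^2=\tau(\Var c+\|\E c\|^2)$ turns the left side into $Q(c)$.
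\end{proof}

\begin{theorem}\label{th:main}
Let $S\subset\X$ be any finite set containing the vertices of $\X$, and let $k\ge2$. For every $x\in\X$ there is $y\in\M_k\cap F(x)$ such that
\begin{equation}\label{eq:main}
\|c-x\|\le\mu_k\,\|c-y\|\qquad\text{for all }c\in S(y).
\end{equation}
\end{theorem}

\begin{proof}
Replacing $\X$ and $S$ by $F(x)$ and $S(x)$, we may assume that $F(x)=\X$. By translation we may assume that $x=0$. Suppose that the claim fails. Since $\M_k$ is finite, there are $\eta>0$ and points $\varphi(y)\in S(y)$ such that
\[
\mu_k^2\|\varphi(y)-y\|^2-\|\varphi(y)\|^2\le-\eta\qquad\text{for all }y\in\M_k .
\]
Define a map $T$ on the probability distributions on $S$ as follows: $Tw$ is the distribution of $\varphi((a_1+\dots+a_k)/k)$, where the $a_i$ are independent with distribution $w$. This map is polynomial in $w$, hence continuous. If $w$ is supported in a face, then so is $Tw$, because $\varphi(y)\in F(y)$.

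Lemma~\ref{le:lyap} gives $Q(Tw)\le qQ(w)-\tau\eta$. Since $Q(w)\le(\diam\X)^2$, there is an integer $N\ge1$ such that
\begin{equation}\label{eq:neg}
Q(T^Nw)\le q^N(\diam\X)^2-\tau\eta<0\qquad\text{for all }w.
\end{equation}

Now triangulate $\X$ without adding vertices, and let $w_p$ be the barycentric coordinates of $p\in\X$. This is a distribution on $S$ with mean $p$. It depends continuously on $p$ and is supported in $F(p)$. Let $g(p)$ be the mean of $T^Nw_p$. Then $g$ is continuous and $g(p)\in F(p)$, so by Lemma~\ref{le:onto} some $p$ has $g(p)=0$. For this $p$, the number $Q(T^Nw_p)$ is a variance and is nonnegative. This contradicts \eqref{eq:neg}.
\end{proof}

\subsection{Optimality gap}

\begin{corollary}\label{co:gap}
Let $\gamma\ge\gamma_o$ and $\mu\ge\mu_k$. For every $x\in\X$ there is $y\in\M_k$ such that
\begin{equation}\label{eq:nest}
\lu_{\mu\gamma}(y)\le\lu_\gamma(x)\le\lz_\gamma(x)\le f_o(x)\le\overline z_\gamma(x)\le\overline u_\gamma(x)\le\overline u_{\mu\gamma}(y).
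\end{equation}
Consequently,
\begin{gather}
\lu^*(\mu\gamma)\le\min_{y\in\M_k}\lu_{\mu\gamma}(y)\le\lu^*(\gamma)\le z^*,\qquad \delta^{\iter n}\le\overline\delta^{\iter n},\label{eq:gap}\\
\max_{x\in\X}\big(\overline z_\gamma-\lz_\gamma\big)(x)\le\max_{y\in\M_k}\big(\overline u_{\mu\gamma}-\lu_{\mu\gamma}\big)(y).\nonumber
\end{gather}
\end{corollary}

\begin{proof}
Take $y$ from Theorem~\ref{th:main}. Each $c\in S(y)$ belongs to $S(x)$ and satisfies $\gamma\|x-c\|\le\mu\gamma\|y-c\|$. Substitution in \eqref{eq:facial} proves the outer inequalities of \eqref{eq:nest}, and the inner ones were noted earlier. The consequences follow by taking extrema over $x$.
\end{proof}

\begin{remark}
The point $y$ depends on $x$ and $S$ but not on the measured values, so it serves several functions at once. Suppose that Lipschitz black-box constraints $g_i(x)\le0$ are measured at the same samples, as in~\cite{SMGOD}. Discard each mesh point at which the facial lower bound of some $g_i$, computed with factor $\mu$, is positive. The minimum of $\lu_{\mu\gamma}$ over the remaining mesh points is a lower bound on the constrained optimum. If none remains, the problem is infeasible.
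\end{remark}

\subsection{Convergence of the FMGO algorithm}

Let $N^*_\epsilon$ be the least size of a set of points of $\X$ whose data satisfy $\zb-\lz^*(\gamma)\le\epsilon$. The set may be chosen with full knowledge of $f_o$ and need not contain the vertices. Any method that certifies its best sample for all $\gamma$-Lipschitz functions needs at least $N_\epsilon^*$ evaluations. For $C>0$ define
\[
\Phi(C)=\sum_F C^{\dim F},
\]
where $F$ runs over the nonempty faces of $\X$. For a $D$-dimensional box, $\Phi(C)=(C+2)^D$. For a $D$-dimensional simplex, $\Phi(C)=((C+1)^{D+1}-1)/C\le(C+2)^D$.

We use the usual volume bound: a $d$-dimensional ball of radius $R$ contains at most $(1+2R/s)^d$ points with mutual distances at least $s$. The next proof adapts the packing argument of~\cite{Bou}.

\begin{theorem}\label{th:count}
Let $\gamma>0$. Algorithm~\ref{alg} returns an $\epsilon$-optimal sample after at most $\Phi(1+2\mu\gamma\diam\X/\epsilon)$ new evaluations. If $\gamma_o\le\varrho\gamma$ with $\varrho<1$, the number of new evaluations is also at most
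\[
\Phi\Big(1+\frac{4\mu}{1-\varrho}\Big)\,N_\epsilon^* .
\]
On a box or a simplex this is at most $\big(3+4\mu/(1-\varrho)\big)^DN^*_\epsilon$.
\end{theorem}

\begin{proof}
The output is $\epsilon$-optimal by \eqref{eq:gap}. Put $\Delta(x)=f_o(x)-z^*+\epsilon$. When $y$ is sampled, $\lu_{\mu\gamma}(y)\le z^*$ by \eqref{eq:gap}, and $\lu_{\mu\gamma}(y)<\zb-\epsilon$ because the algorithm has not stopped. Hence every earlier sample $c\in F(y)$ satisfies
\begin{equation}\label{eq:sep}
\mu\gamma\|y-c\|\ge z_c-\lu_{\mu\gamma}(y)\ge\max\{z_c-z^*,\epsilon\}\ge\Delta(c)/2 .
\end{equation}
The new samples in the relative interior of one face are therefore $\epsilon/(\mu\gamma)$-separated. This gives the first bound.

Let $P$ be a set attaining $N_\epsilon^*$. For each $x\in\X$, some $p\in P$ has $f_o(p)-\gamma\|x-p\|\ge z^*-\epsilon$. So the balls with centers $p\in P$ and radii $\Delta(p)/\gamma$ cover $\X$. On the ball centered at $p$ we have $\Delta\ge(1-\varrho)\Delta(p)$. By \eqref{eq:sep}, the new samples that lie in this ball and in the relative interior of a face $F$ are $(1-\varrho)\Delta(p)/(2\mu\gamma)$-separated. There are at most $(1+4\mu/(1-\varrho))^{\dim F}$ of them. Summing over $p$ and $F$ completes the proof.
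\end{proof}

\begin{theorem}\label{th:unknown}
Run the alternating version with the estimate $\gamma^{\iter n}$. If $j>\Phi(1)$ steps of Mode~$\psi$ have been made, then
\[
\delta^{\iter n}\le\frac{2\mu_k\gamma_o\diam\X}{(j/\Phi(1))^{1/D}-1}.
\]
If $\mu>\mu_k$, then $\delta^{\iter n}\le\overline\delta^{\iter n}$ at all sufficiently late iterations.
\end{theorem}

\begin{proof}
The number $H=\sup_\X h$ is positive and does not increase when samples are added. Theorem~\ref{th:main} gives $H\le\mu_k\max_{\M_k}h$ at every iteration. With $H$ denoting the current value, the Mode~$\psi$ samples in the relative interior of a face are thus $H/\mu_k$-separated. Hence $j\le\Phi(1)(1+2\mu_k\diam\X/H)^D$, and the first claim follows from $\delta^{\iter n}\le\gamma_oH$.

The samples become dense, so $\gamma^{\iter n}\to\gamma_o$ and eventually $\mu\gamma^{\iter n}\ge\mu_k\gamma_o$. From then on, Corollary~\ref{co:gap} with $\gamma=\gamma_o$ gives the second claim.
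\end{proof}

For boxes and simplices $\Phi(1)^{1/D}\le4$, so the asymptotic rate $n^{-1/D}$ comes with a constant independent of $D$. The iteration at which $\overline\delta^{\iter n}$ becomes valid cannot be recognized from the data, since no certificate is possible without a bound on $\gamma_o$.

\section{Computational Aspects}\label{s:comp}

\subsection{On the computational burden}

Suppose that $\X$ is described by $m$ inequalities, and store with each sample the set of those active at it. The inequalities active at a mesh point $y$ are those active at all its $k$ generators. A sample lies in $F(y)$ exactly when all of these are active at it. If only the vertices of $\X$ are given, the test is a linear program, because $c\in F(y)$ if and only if $y+s(y-c)\in\X$ for some $s>0$.

The cache of~\cite{SMGO} then applies. For $k=2$ and fixed $\gamma$, a new sample is compared with $\mathcal O(n^2)$ old midpoints, and $n$ new midpoints are compared with all samples. An iteration takes $\mathcal O(n^2)$ cone evaluations and face tests, certificate included. With inequalities this is $\mathcal O(n^2(D+m))$ operations. On a box, Assumption~\ref{as:vert} still forces $n\ge2^D$. On a simplex, $n$ can be as small as $D+1$.

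For the rest of this section, the data are rational, $\X=\conv S$, and $\gamma\ge\gamma_o$ is positive. Given $\eta>0$, we call a number $\ell$ a \emph{facial $\mu$-bound} if
\[
\lu^*(\mu\gamma)-\eta\le\ell\le\lu^*(\gamma),
\]
and a \emph{global $\mu$-bound} if
\[
\lz^*(\mu\gamma)-\eta\le\ell\le\lz^*(\gamma).
\]
Both are valid lower bounds on $z^*$. The input length $I$ includes the encoding of $\eta$. By \eqref{eq:gap}, the mesh gives a facial $\mu_k$-bound in time $n^kI^{\mathcal O(1)}$.

\subsection{On factors close to one}

Since $\mu_k-1\sim2/\sqrt k$, the mesh reaches a factor $\mu$ with $k$ of order $(\mu-1)^{-2}$. If only the bound is wanted, and not a test point, one can do better. The construction is a weighted version of Cassels' variance measure of non-convexity~\cite{Cas}.

Put $\nu_k=\sqrt{k/(k-1)}$. For a level $b\le\zb$, let $r_c=(z_c-b)/(\nu_k\gamma)\ge0$ and
\[
W(y,b)=\min\Big\{\sum_{c\in S}w_c\big(\|c-y\|^2-r_c^2\big):\ w\text{ a distribution on $S$ with mean }y\Big\}.
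\]
This is a linear program. Its value is continuous and nondecreasing in $b$, and it tends to $-\infty$ as $b\to-\infty$. Let $b_k$ be the largest $b\le\zb$ such that $W(y,b)\le0$ for all $y\in\M_k$.

\begin{theorem}\label{th:lp}
We have $\lu^*(\nu_k\gamma)\le b_k\le\lu^*(\gamma)$. Hence, for every fixed $\mu\in(1,2]$, a facial $\mu$-bound can be computed in time $I^{\mathcal O(1/(\mu-1))}$.
\end{theorem}

\begin{proof}
Take $b=b_k$, and suppose that $\lu_\gamma(x)<b$ for some $x$. Then $r_c<\|c-x\|/\nu_k$ for all $c\in S(x)$. Among the distributions on $S$ with mean $x$, choose one of least variance $\sigma^2$, and let $y$ be the average of $k$ independent draws from it. Given $y$, draw $c$ from a distribution attaining $W(y,b)$. Then $\E[c\mid y]=y$. So $c$ has mean $x$, takes values in $S(x)$, and has variance $\tilde\sigma^2\ge\sigma^2$. This gives the contradiction
\[
\tilde\sigma^2=\frac{\sigma^2}k+\E\|c-y\|^2\le\frac{\sigma^2}k+\E r_c^2<\frac{\tilde\sigma^2}k+\frac{\tilde\sigma^2}{\nu_k^2}=\tilde\sigma^2 .
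\]

Next take $b=\lu^*(\nu_k\gamma)\le\zb$. Every $p\in\X$ then has some $c\in S(p)$ with $\|p-c\|\le r_c$. For $s>0$, the sets
\[
U_c=\{p\in\X:\ c\in F(p),\ \|p-c\|<r_c+s\}
\]
therefore cover $\X$. They are relatively open, because $\{p:c\notin F(p)\}$ is the union of the faces that miss $c$. Let $(w_c(p))$ be a subordinate partition of unity. Lemma~\ref{le:onto} applies to $g(p)=\sum_cw_c(p)c$, so any $y\in\X$ equals $g(p)$ for some $p$. For this $p$,
\[
\sum_cw_c(p)\|c-y\|^2\le\sum_cw_c(p)\|c-p\|^2\le\sum_cw_c(p)(r_c+s)^2 .
\]
Letting $s\to0$ gives $W(y,b)\le0$ for all $y$. Hence $b_k\ge b$.

Finally, take $k=\lceil\mu^2/(\mu^2-1)\rceil$, so that $\nu_k\le\mu$. The number $b_k$ lies in $[\zb-\nu_k\gamma\diam\X,\ \zb]$. Bisection approximates it from below within $\eta$, and each step solves at most $n^k$ rational linear programs.
\end{proof}

For $k=2$, one linear program per midpoint and per bisection step thus lowers the factor to $\sqrt2$.

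\subsection{On the limits of polynomial-time methods}

We now show that the factor and the faces are needed by every efficient method. The Exponential Time Hypothesis (ETH) says that 3-SAT cannot be solved in time subexponential in the number of variables. Gap-ETH says the same of distinguishing satisfiable formulas from those in which a fixed fraction of the clauses must fail. We use three published results.
\begin{itemize}
\item[(A)] Under Gap-ETH there are $c_0,r_0>0$ such that, for each integer $r\ge r_0$, no algorithm running in time $\mathcal O(N^{c_0r})$ distinguishes $N$-vertex graphs with independence number at least $2r$ from those with independence number less than $r$~\cite[Section~5.1]{CCK}.
\item[(B)] Under ETH there is $\epsilon_0>0$ with the following property. No algorithm running in time $g(p)I^{\mathcal O(1)}$, with $g$ computable, distinguishes satisfiable binary constraint systems on $p$ variables from those in which every assignment violates at least a fraction $\epsilon_0$ of the constraints~\cite{GLRSW}.
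\item[(C)] If a projection game has value at most $1-\epsilon$, then its $r$-fold parallel repetition has value at most $\exp(-c_1\epsilon^2r)$, where $c_1>0$ is absolute~\cite{Rao}.
\end{itemize}

\begin{theorem}\label{th:hard1}
Computing a facial $1$-bound is NP-hard. Under Gap-ETH there is $c>0$ such that, for every fixed $\mu>1$ close enough to $1$, no algorithm computes a facial $\mu$-bound in time $\mathcal O(I^{c/(\mu-1)})$.
\end{theorem}

\begin{proof}
Let $G$ be a graph on $\{1,\dots,N\}$ with independence number $\alpha$. Take $\X=\conv\{e_1,\dots,e_N\}$, $f_o=0$ and $\gamma=1$. Let $S$ consist of the vertices $e_i$ and the points $(e_i+e_j)/2$ for the edges $ij$ of $G$. Then $\lu^*(\mu)=-\mu H$, where $H=\sup_\X h$.

For $x\in\X$ we have $\max_ix_i\ge\|x\|^2$, so $h(x)^2\le1-\|x\|^2$. If $\supp x$ is independent, this is at most $1-1/\alpha$. The value $1-1/\alpha$ is attained at the uniform vector on a largest independent set. If $\supp x$ contains an edge, then also $h(x)^2\le\|x\|^2+1/2$, so $h(x)^2\le3/4$. Therefore
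\[
1-1/\alpha\le H^2\le\max\{3/4,\ 1-1/\alpha\}.
\]
After adding four isolated vertices to $G$, a facial $1$-bound with $\eta=1/(4N^2)$ determines $\alpha$. This proves the first claim.

For the second, put $r=\lfloor1/(2(\mu^2-1))\rfloor$, and let $\mu$ be so close to $1$ that $r\ge\max\{4,r_0\}$. If $\alpha<r$, then $\mu^2H^2\le(1+\frac1{2r})(1-\frac1r)<1-\frac1{2r}$. If $\alpha\ge2r$, then $H^2\ge1-\frac1{2r}$. A facial $\mu$-bound, with $\eta$ small in terms of $r$, separates these cases. The instance is built in time polynomial in $N$, and $r$ has order $1/(\mu-1)$, so (A) applies.
\end{proof}

\begin{theorem}\label{th:hard2}
Under ETH, there is no constant $\mu\ge1$ for which a global $\mu$-bound can be computed in polynomial time.
\end{theorem}

\begin{proof}
Fix $\mu$ and put $K=\lceil4\mu\rceil+4$. We reduce from the problem in (B), calling the satisfiable systems positive and the others negative.

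\emph{Step 1: a projection game.} Merge the constraints on each pair of variables into their conjunction. If they formed a fraction $\pi$ of all constraints, keep $\lceil\pi p^2\rceil$ copies of the conjunction. There are now at most $2p^2$ constraints, and in a negative system at least a fraction $\epsilon_0/2$ of them fail. We may assume that each constraint is satisfiable on its own.

Form the usual game whose left vertices are the constraints, labeled by their satisfying pairs, and whose right vertices are the variables. Its value is $1$ in the positive case and at most $1-\epsilon_0/4$ in the negative case. By (C), a constant number of repetitions gives a game with value $1$ or at most $1/(16K^2)$. It has left vertices $j=1,\dots,d$, right vertices $v$, an edge set $E$, and maps $\pi_{jv}$ from left labels to right labels. Its value is the largest fraction of edges $jv$ on which a labeling satisfies $\pi_{jv}(\sigma_j)=\sigma_v$. Its size is polynomial, and $d\ge2$ and $|E|$ are bounded by computable functions of $p$.

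\emph{Step 2: a sum of polytopes.} Take one coordinate for each pair $(v,\sigma)$ of a non-isolated right vertex and a label. Put $\beta_v=1/\lfloor\sqrt{\deg v}\rfloor$, so that $1\le\beta_v^2\deg v\le4$, and define
\[
q_{j,\sigma}=\sum_{v:\,jv\in E}\beta_v\,e_{v,\pi_{jv}(\sigma)} .
\]
Given left labels $\sigma_j$, let $n_{v,\sigma}$ count the neighbors of $v$ whose label is mapped to $\sigma$. Then
\[
\Big\|\sum_jq_{j,\sigma_j}\Big\|^2=\sum_v\beta_v^2\sum_\sigma n_{v,\sigma}^2 .
\]
In the positive case this is at least $|E|$ for some labeling. In the negative case it is always at most $4\sum_v\max_\sigma n_{v,\sigma}\le|E|/(4K^2)$.

Choose a rational $\lambda$ between $Kd/\sqrt{|E|}$ and twice that number. Let $P_j$ be the convex hull of $0$ and all the vectors $\lambda q_{j,\sigma}$. These vectors are nonnegative, so the largest norm on $(P_1+\dots+P_d)/d$ is attained at a labeling. It is at least $K$ in the positive case and at most $1$ in the negative case. All points of the $P_j$ have norm at most some integer $B$ computable from $p$.

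\emph{Step 3: the data.} Let $M=\lceil\max\{2K,2\mu Bd\}\rceil$, let $b_0=(M/d,\dots,M/d)\in\R^d$, and put
\[
\X=\conv\bigcup_{j=1}^d\big(\{Me_j\}\times P_j\big),\qquad f_o(b,u)=\tfrac12\|b-b_0\|_\infty,\qquad\gamma=1 .
\]
Sample the points $(Me_j,\lambda q_{j,\sigma})$, and all points $(b,0)\in\X$ with $db\in\mathbb Z^d$. The number of points of the second kind is bounded by a computable function of $p$. Below, $s=\|b-b_0\|_\infty$.

In the positive case, $\X$ contains a point $x=(b_0,u)$ with $\|u\|\ge K$. The cone of a sample $(b,0)$ has value at most $s/2-\sqrt{s^2+K^2}\le-K/2$ at $x$. Any other sample has $s\ge M/2$, and its cone has value at most $s/2-s\le-K/2$. Hence $\lz^*(1)\le-K/2$.

In the negative case, write any point of $\X$ as $(b,u)=(Mw,\sum_jw_ju_j)$, with $w$ a probability vector and $u_j\in P_j$. Then
\[
\|u\|\le1+B\sum_j|w_j-1/d|\le1+Bds/M\le1+s/(2\mu).
\]
Rounding $b$ gives a sample $(b',0)$ with $\|b-b'\|\le1$. Therefore
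\[
\lz_\mu(b,u)\ge(s-1)/2-\mu(1+\|u\|)\ge-2\mu-1/2 .
\]
Since $-2\mu-3/2>-K/2$, a global $\mu$-bound with $\eta=1$ separates the two cases. A polynomial-time method would contradict (B).
\end{proof}

\section{Worst-Case Instances}\label{s:worst}

Both constructions use the cost $f_o=\|\cdot-x\|$, for which $\gamma_o=1$ and $z^*=0$. If a sample $c$ satisfies
\begin{equation}\label{eq:fail}
\mu\|c-y\|<\|c-x\|,
\end{equation}
then its cone with constant $\mu$ is positive at $y$. When this happens at every examined point $y$, the reported lower bound exceeds the true minimum.

\subsection{Midpoints without faces}

Let $\X=[0,3]\times[0,1]$ and $x=(1,0)$. For small $s>0$, consider the convex set
\[
A=\{y\in\X:\ y_2\ge s(1+2|y_1-1|)\},
\]
and let $y$ be a midpoint of two points of $A\cup\{(0,0),(3,0)\}$. We claim that $y\in A$ whenever $|y_1-1|\le0.1$. This is clear if both points lie in $A$. Otherwise they must be $(0,0)$ and some $a\in A$ with $a_1\ge1.8$. Then $y_2\ge1.3s$, and again $y\in A$.

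Every other midpoint lies within vertical distance $5s$ of $A$. Given $\mu\ge1$, take $s=1/(100\mu)$, and let $S$ consist of the four corners and an $s/(2\mu)$-net of $A$. A midpoint in $A$ is then within $s/(2\mu)$ of a sample at distance at least $s$ from $x$. Any other midpoint is within $6s$ of a sample at distance at least $0.09$ from $x$. So \eqref{eq:fail} holds at all midpoints, and $\min_{\M_2}\lz_\mu>z^*$. No factor makes the ordinary SM bound at midpoints valid, even for $D=2$.

\subsection{Sharpness of the factor}

\begin{theorem}\label{th:sharp}
Let $k\ge2$ and $1\le\mu<\mu_k$. There are a polytope $\X$, a finite set $S\subset\X$ containing its vertices, and a point $x\in\X$ with the following property. For every convex combination $y$ of $k$ points of $S$, some $c\in S(y)$ satisfies \eqref{eq:fail}.
\end{theorem}

The samples will surround a conical hole. Averaging moves a point into the hole, and the point can be brought back by a rotation through an angle of at most $\arcsin(1/\mu_k)$, up to small errors. The use of many levels of sparsity in a simplex is inspired by the entropy examples of~\cite{DHR1,DHR2}.

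\begin{proof}
\emph{Step 1: construction.} Put $t=\sqrt k$ and $\kappa_0=(t-1)/(2\sqrt t)$, so that $1+\kappa_0^{-2}=\mu_k^2$ and $\kappa_0\le t$. We choose large integers $L$, $M$ and $N$, in this order. Set $\omega=L^{-1/2}$, $J=L^2$, $H_j=2^j/\omega$, and
\[
P=\prod_{j=1}^J[-H_j,H_j],\qquad
\X=P\times\Big\{u\in\R^N:\ u\ge0,\ \sum_iu_i=M\Big\},\qquad
r(m)=1+\omega\sum_{j=1}^Jm_j .
\]
Let $\mathcal P$ be the set of vectors $\pi=\frac1L\sum_{i=0}^{L-1}\pi_i$, where each $\pi_i\in\R^N$ is a probability vector with at most $k^i$ nonzero entries. Square roots and inequalities between vectors are taken entrywise, so $\|\sqrt\pi\|=1$. Writing $r_+=\max\{r,0\}$, define
\[
A=\{(m,u)\in\X:\ u\ge r(m)_+\sqrt\pi\ \text{ for some }\pi\in\mathcal P\}.
\]
If $M\ge\max_Pr$, then $A$ contains the vertices of $\X$.

Let $y=(m,u)$ be a convex combination of $k$ points of $A$. We will show that $\|y\|\ge y_0:=\omega/(1+t)$. We will also find $c\in A\cap F(y)$ and a vector $v$ such that
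\begin{equation}\label{eq:claim}
\langle v,y\rangle\ge0,\qquad\|v\|\le\kappa_0\|y\|,\qquad\|c-y-v\|\le C\omega\|y\|,
\end{equation}
where $C$ depends only on $k$.

\emph{Step 2: the effect of averaging.} Put $R=r(m)$. If $R\le0$, then $y\in A$ and we take $c=y$ and $v=0$. Suppose that $R>0$. Write $y=\sum_{l=1}^kw_l(m^l,u^l)$, with $u^l\ge r_l\sqrt{\pi^l}$ and $r_l=r(m^l)_+$. Define
\[
\rho^2=\sum_lw_l^2r_l^2,\qquad\bar\pi=\rho^{-2}\sum_lw_l^2r_l^2\,\pi^l .
\]
Since $r$ is affine, $\rho\ge t^{-1}\sum_lw_lr_l\ge R/t$. Hence
\begin{equation}\label{eq:avg}
u\ge\sum_lw_lr_l\sqrt{\pi^l}\ge\rho\sqrt{\bar\pi}\ge(R/t)\sqrt{\bar\pi},\qquad
\|y\|^2\ge\|m\|^2+R^2/t^2 .
\end{equation}
For either sign of $R$ we thus have $1-\|y\|/\omega\le R\le t\|y\|$, which gives $\|y\|\ge y_0$.

We can write $\bar\pi=\frac1L\sum_{i=0}^{L-1}\bar\pi_i$, where the probability vector $\bar\pi_i$ has at most $k^{i+1}$ nonzero entries. Let $e$ be a coordinate vector supported in $\supp\bar\pi$, and put $\pi=\frac1L\big(e+\sum_{i=0}^{L-2}\bar\pi_i\big)$. Then $\pi\in\mathcal P$ and
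\begin{equation}\label{eq:shift}
\supp\pi\subseteq\supp\bar\pi\subseteq\supp u,\qquad|\supp\bar\pi|\le k^{L+1},\qquad
\|\sqrt\pi-\sqrt{\bar\pi}\|^2\le\|\pi-\bar\pi\|_1\le2\omega^2 .
\end{equation}

\emph{Step 3: returning to $A$.} Let $G=\{j:H_j>(t+1)\|y\|\}$ and $s=\omega\sqrt{|G|}$. Let $d$ be the indicator vector of $G$ normalized to unit length, with $d=0$ if $G$ is empty. For $0\le\beta\le t\|y\|$, the coordinates in $G$ of both $m$ and $m-\beta d$ are interior to their intervals. So $m-\beta d$ lies in the same face of $P$ as $m$, and $r(m-\beta d)=R-s\beta$.

If $G=\{1,\dots,J\}$, then $s=1/\omega$. The point $c=(m-\omega Rd,u)$ has $r=0$, so it lies in $A\cap F(y)$. Then \eqref{eq:claim} holds with $v=0$, because $\omega R\le\omega t\|y\|$.

Otherwise, let $j_0$ be the largest index outside $G$. Then
\[
1+\omega\sum_{j\le j_0}|m_j|\le2\omega H_{j_0}\le2(t+1)\omega\|y\| .
\]
Put $\zeta=\langle m,d\rangle_+$ and $R_1=\min\{R,s\zeta\}$. The last display gives $0\le R-R_1\le2(t+1)\omega\|y\|$. Define
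\[
\alpha=\kappa_0\zeta,\qquad\beta=\kappa_0R_1/t,\qquad v=\big(-\beta d,\ \alpha\sqrt{\bar\pi}\big).
\]
By \eqref{eq:avg}, $\langle v,y\rangle\ge-\beta\zeta+\alpha R/t\ge0$ and $\|v\|\le\kappa_0\|y\|$, and also $\beta\le t\|y\|$. The inequality of arithmetic and geometric means gives
\[
\alpha+s\beta\ge2\kappa_0\sqrt{s\zeta R_1/t}\ge(1-1/t)R_1 .
\]
Consequently
\[
r(m-\beta d)=R-s\beta\le R':=R/t+\alpha+(R-R_1),\qquad R'\le(2t+1)\|y\| .
\]

Put $\hat u=u-(R/t)\sqrt{\bar\pi}$, which is nonnegative by \eqref{eq:avg}, and let
\[
c=\big(m-\beta d,\ \vartheta\hat u+R'\sqrt\pi\big),\qquad
\vartheta=\frac{M-R'\|\sqrt\pi\|_1}{M-(R/t)\|\sqrt{\bar\pi}\|_1}.
\]
The factor $\vartheta$ makes the entries of the second block sum to $M$. The numbers $R$, $R'$, $\|\sqrt\pi\|_1$ and $\|\sqrt{\bar\pi}\|_1$ are bounded in terms of $k$ and $L$ alone. So a large $M$ ensures $|\vartheta-1|\le\omega<1$ for all $y$ and $N$. Then $c\in A$, and $c\in F(y)$ by \eqref{eq:shift}. The first block of $c-y-v$ vanishes, and the second equals
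\[
(\vartheta-1)\hat u+R'\big(\sqrt\pi-\sqrt{\bar\pi}\big)+(R-R_1)\sqrt{\bar\pi}.
\]
Its norm is at most $\big(1+\sqrt2(2t+1)+2(t+1)\big)\omega\|y\|$. This proves \eqref{eq:claim}.

\emph{Step 4: a finite set.} Let $x=(0,(M/N,\dots,M/N))$, with $N$ so large that $\|x\|=M/\sqrt N\le\omega y_0$. Choose a finite set $S\subset A$ that contains the vertices of $\X$ and an $\omega y_0$-net of $A\cap F$ for every face $F$. Let $y$ be a convex combination of $k$ points of $S$. Replacing the point in \eqref{eq:claim} by a nearby net point gives $c\in S(y)$ with
\[
\|c-y\|\le\|v\|+(C+1)\omega\|y\|,\qquad\|c-x\|\ge\|y+v\|-(C+2)\omega\|y\| .
\]
By \eqref{eq:claim}, $\|y+v\|^2\ge\|y\|^2+\|v\|^2$, so $\|y+v\|\ge\max\{\|y\|,\mu_k\|v\|\}$. Hence
\[
\|c-x\|-\mu\|c-y\|\ge\Big(1-\frac\mu{\mu_k}-(1+\mu)(C+2)\omega\Big)\|y\| .
\]
The right side is positive if $L$ was chosen large enough.
\end{proof}

\section{Conclusions and Further Work}\label{s:end}

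Midpoints of samples certify the global minimum of a Lipschitz function in every dimension, provided that each midpoint uses only the samples in its face. The least overestimation factor for which this holds is $3+2\sqrt2$. Under Gap-ETH, the best running time for a facial bound with factor $\mu$ is $I^{\Theta(1/(\mu-1))}$. Under ETH, the unrestricted SM bound cannot be approximated in polynomial time with any constant factor.

These results concern the cost of computing certificates. The number of function evaluations remains exponential in $D$ in the worst case, as it is for every method, and the facial bound is informative only when the boundary has been sampled adequately. We have not tested the algorithm numerically. The instances of Theorem~\ref{th:sharp} have very large dimension, so the sharp factor for small $D$, or for boxes, may be lower. Finding it, and extending the theory to other norms and to noisy data, are open problems.

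\end{document}
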